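# A DISCOUNT CRITERION FOR BOUNDED SOLUTIONS OF THE SEMI-MARKOV AVERAGE COST EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The average cost optimality equation is considered for semi-Markov decision processes with Borel state and action spaces. With no continuity, compactness or recurrence assumption, a necessary and sufficient condition for a bounded lower semianalytic solution is obtained: the centered costs must be bounded below, and their discounted values must be bounded uniformly over all state-dependent discount factors. Constant discount rates do not suffice in general. They do suffice for finitely many actions, when mean transition times and cost rates have suitable lower bounds, so that Ross's theorem yields a bounded Borel solution without its equicontinuity hypothesis. It is also shown that equicontinuity cannot simply be deleted from the later theorems for unbounded relative values: in an example with three actions, the equation has no finite universally measurable solution.

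## 1. INTRODUCTION

A process moves on a state space $\mathcal X$ under actions from a space $A$, both of which are Borel subsets of Polish spaces. When action $a$ is taken in state $x$,

(i) the next state is drawn from a Borel kernel $P(\cdot\mid x,a)$, and

(ii) the transition has mean duration $\tau(x,a)>0$ and mean cost $C(x,a)$, where $\tau$ and $C$ are finite Borel functions.

Policies are universally measurable, and may be randomized and depend on the history. The $i$th state and action are $X_i$ and $a_i$, $i\ge1$, and $C_i$ stands for $C(X_i,a_i)$, and similarly for other functions. We write $Pv(x,a)=\int v(y)\,P(dy\mid x,a)$.

For a constant $g$, call $r=C-g\tau$ the centered cost. The average cost optimality equation is

$$f(x)=Tf(x):=\inf_a\{r(x,a)+Pf(x,a)\},\qquad x\in\mathcal X. \tag{1}$$

Since $T$ need not preserve Borel measurability, we look for solutions which are *lower semianalytic* (l.s.a.), meaning that each set $\{f<t\}$ is analytic. Such functions are universally measurable. Their class is closed under sums, countable suprema and infima, integration against a Borel kernel, and minimization over a variable. Universally measurable $\varepsilon$-minimizers exist [1, Lemma 7.30 and Propositions 7.47, 7.48, 7.50].

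Let $V_\alpha$ be the optimal cost at discount rate $\alpha$, and let $f_\alpha=V_\alpha-V_\alpha(0)$ for a fixed state $0$. Ross [13, Theorem 3] obtained a bounded solution of (1), under bounds on transition times and cost rates, when $A$ is finite and the $f_\alpha$ are uniformly bounded and equicontinuous. For Markov models, where $\tau\equiv1$, the necessity of uniform boundedness is in [8].

Hernández-Lerma and Lasserre [9, Theorem 5.5.4] and Feinberg and Liang [7, Theorem 3.2] treat semicontinuous Markov models. They replace the uniform upper bound by an integrable majorant, and keep equicontinuity. Feinberg, Kasyanov and Liang [5] relax equicontinuity but require a pointwise convergent sequence of relative values (see also [6]). Without continuity and compactness, Jaśkiewicz [10] obtains (1) under ergodicity conditions, and Yu [16] obtains the inequality $f\ge Tf$ under majorization conditions on $P$.

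Our main result, Theorem 2, characterizes the existence of a bounded l.s.a. solution in the model exactly as described above. It uses discount factors which depend on the state. (Such factors have served a different purpose, the reduction of recurrent models to discounted ones; see [4].) Theorem 3 returns to constant rates. Under Conditions 1–3 below, it replaces equicontinuity or convergence of the relative values by a bound on their expected oscillation, which is automatic in Ross's case. Section 4 shows that constant rates cannot be used in Theorem 2, and that the oscillation bound in Theorem 3 cannot be relaxed to any unbounded rate of growth.

## 2. EQUALITY OF TOTAL AND DISCOUNTED CRITERIA

**Definition:**

A *discount function* is a Borel map $\beta:\mathcal X\times A\to(0,1)$. It is a *state discount function* if it does not depend on $a$. It need not be bounded away from $1$. We put $\Pi_0=1$ and $\Pi_i=\beta_1\cdots\beta_i$.

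Let $\Delta(x,a)\ge0$ be a finite Borel cost, and define

$$J(x)=\inf_\pi E_\pi\Big[\sum_{i\ge1}\Delta_i\,\Big|\,X_1=x\Big],\qquad J_\beta(x)=\inf_\pi E_\pi\Big[\sum_{i\ge1}\Pi_i\Delta_i\,\Big|\,X_1=x\Big].$$

Let $Sv=\inf_a\{\Delta+Pv\}$. We use two known facts. First, $J$ and $J_\beta$ are l.s.a., and

$$J=SJ,\qquad J_\beta=\inf_a\beta\{\Delta+PJ_\beta\}. \tag{2}$$

See [15] and [1, Chapter 9]. The second statement is the first one for a process which is killed with probability $1-\beta$ at each step.

Second, define for the countable ordinals $\eta$ the l.s.a. functions

$$h_\eta=S\Big(\sup_{\zeta<\eta}h_\zeta\Big),$$

an empty supremum being $0$. Maitra and Sudderth [12] proved that

$$J=\sup_{\eta<\omega_1}h_\eta. \tag{3}$$

For constant $\beta\uparrow1$, the limit of $J_\beta$ may be smaller than $J$. We shall show that state discount functions close this gap whenever the supremum of their values is finite at every state. To keep them Borel, we need a lemma.

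**Lemma 1:**

Let $Z$ be a Borel space, and let $\Psi$ be a monotone operator from l.s.a. functions $Z\to[0,\infty]$ to extended real functions on $Z$. Suppose that $(y,z)\mapsto\Psi(v(y,\cdot))(z)$ is l.s.a. whenever $Y$ is Polish and $v\ge0$ is l.s.a. on $Y\times Z$. If $h$ is l.s.a., $b$ is Borel, and $0\le b\le h\le\Psi h$, then there is a Borel function $b'$ with

$$b\le b'\le h,\qquad b'\le\Psi b'.$$

**Proof:**

We use the first reflection theorem [11, Theorem 35.10]. Let $\Phi$ be a class of subsets of a Polish space $Z'$ such that $\{y:E_y\in\Phi\}$ is coanalytic for each Polish $Y$ and each coanalytic $E\subset Y\times Z'$. The theorem asserts that every coanalytic member of $\Phi$ has a Borel subset in $\Phi$.

We may take $Z$ to be Polish. Let $Z'=Z\times[0,\infty)$. For coanalytic $E\subset Z'$, let $v_E(z)$ be the Lebesgue measure of the section $E_z$. The indicator of a coanalytic set is l.s.a., and so $v_E$ is l.s.a. Let $\Phi$ consist of the coanalytic sets $E$ with $b\le\Psi v_E$.

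If $E\subset Y\times Z'$ is coanalytic, then $\Psi v_{E_y}(z)$ is l.s.a. in $(y,z)$. Hence $\{(y,z):\Psi v_{E_y}(z)<b(z)\}$ is analytic, and so is its projection $\{y:E_y\notin\Phi\}$. Thus the reflection theorem applies.

The set $\{(z,t):t<h(z)\}$ belongs to $\Phi$, so it has a Borel subset $E\in\Phi$. The Borel function $b^1=\max(b,v_E)$ satisfies $b\le b^1\le h$ and $b\le\Psi b^1$. Repeating this step gives Borel functions $b^1\le b^2\le\cdots\le h$ with $b^n\le\Psi b^{n+1}$. Take $b'=\sup_n b^n$.

Q.E.D.

**Theorem 1:**

Let $J^*=\sup_\beta J_\beta$, the supremum being over state discount functions. If $J^*(x)<\infty$ for every $x$, then $J=J^*$.

**Proof:**

Clearly $J^*\le J$. By (3), it is enough to prove $h_\xi\le J^*$ by induction on the countable ordinal $\xi$. Suppose that $h_\eta\le J^*$ for $\eta<\xi$. Fix a state $x_0$ and a number $\theta\in(0,1)$.

Apply Lemma 1 on $Z=\{\eta:\eta\le\xi\}\times\mathcal X$ with

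$$\Psi v(\eta,x)=S\Big(\sup_{\zeta<\eta}v(\zeta,\cdot)\Big)(x),\qquad h(\eta,x)=h_\eta(x),$$

and with $b$ equal to $h$ at $(\xi,x_0)$ and to $0$ elsewhere. Put $B_\eta=\sup_{\zeta<\eta}b'(\zeta,\cdot)$ for $\eta\le\xi$. These functions are Borel and increase with $\eta$, and at a limit ordinal $B_\eta$ is the supremum of its predecessors. Moreover,

$$B_0=0,\qquad B_\xi\le J^*<\infty,\qquad B_{\eta+1}\le SB_\eta\quad(\eta<\xi),\qquad h_\xi(x_0)\le SB_\xi(x_0). \tag{4}$$

Choose weights $q_\zeta>0$, $\zeta\le\xi$, with sum $1$ and with $q_\xi\ge\theta$. Let

$$w_\eta=\sum_{\zeta\le\xi}q_\zeta B_{\min(\zeta,\eta)},\qquad \eta\le\xi.$$

Since $S$ is an infimum of affine maps, (4) gives, for $\eta<\xi$,

$$Sw_\eta\ \ge\ \sum_{\zeta\le\xi}q_\zeta B_{\min(\zeta,\eta)+1}\ =\ w_{\eta+1}+\sum_{\zeta\le\eta}q_\zeta(B_{\zeta+1}-B_\zeta). \tag{5}$$

The last sum will pay for the discounting. If $B_\xi(x)>0$, let $\zeta(x)$ be the least $\zeta<\xi$ with $B_{\zeta+1}(x)>0$, so that $B_{\zeta(x)}(x)=0$, and put

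$$e(x)=q_{\zeta(x)}B_{\zeta(x)+1}(x)>0,\qquad \beta(x)=\max\Big\{\theta,\ \frac{B_\xi(x)}{B_\xi(x)+e(x)}\Big\}.$$

If $B_\xi(x)=0$, put $\beta(x)=\theta$. Then $\beta$ is a state discount function. We claim that

$$\beta\,Sw_\eta\ge w_{\eta+1},\qquad \eta<\xi. \tag{6}$$

If $B_{\eta+1}(x)=0$, then $w_{\eta+1}(x)=0$ and there is nothing to prove. Otherwise $\zeta(x)\le\eta$, and (5) gives $Sw_\eta(x)\ge w_{\eta+1}(x)+e(x)$. Since $\beta e\ge(1-\beta)B_\xi\ge(1-\beta)w_{\eta+1}$ at $x$, the claim follows.

By (2), $J_\beta=\beta SJ_\beta$. Also $w_0=0$, and $w_\eta=\sup_{\zeta<\eta}w_\zeta$ at limit ordinals, by monotone convergence. Induction with (6) therefore gives $J_\beta\ge w_\eta$ for all $\eta\le\xi$. In particular, $J_\beta\ge\theta B_\xi$. As $\Delta\ge0$,

$$J_\beta(x_0)\ge\theta\,S(\theta B_\xi)(x_0)\ge\theta^2SB_\xi(x_0)\ge\theta^2h_\xi(x_0).$$

Letting $\theta\uparrow1$ completes the induction.

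Q.E.D.

**Remarks:**

Averaging subsolutions in order to obtain a strict one is a device from weak KAM theory [3]. Here it is applied along the transfinite sequence of [12].

The finiteness assumption cannot be omitted. Suppose that the cost-free action $n$ leads from $x_0$, with probability $1/n$, to an absorbing state of unit cost, and otherwise to a cost-free absorbing state. Then $J(x_0)=\infty$, while $J_\beta(x_0)=0$ for every $\beta$.

## 3. AVERAGE COST RESULTS

Fix $g$. When $r=C-g\tau$ is bounded below, define for each discount function

$$W_\beta(x)=\inf_\pi\ \limsup_{n\to\infty}E_\pi\Big[\sum_{i=1}^n\Pi_i r_i\,\Big|\,X_1=x\Big].$$

Write $\operatorname{sp}(u)=\sup u-\inf u$.

**Lemma 2:**

Let $u$ be bounded and universally measurable, and suppose that $\Delta:=r+Pu-u\ge0$. Then, for every policy, initial state, discount function and $n$,

$$E_\pi\sum_{i=1}^n\Pi_i\Delta_i-\operatorname{sp}(u)\ \le\ E_\pi\sum_{i=1}^n\Pi_i r_i\ \le\ E_\pi\sum_{i=1}^n\Pi_i\Delta_i+\operatorname{sp}(u).$$

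The same is true with $\beta\equiv1$.

**Proof:**

Since $\Pi_i$ is determined by the history up to $a_i$,

$$E_\pi\sum_{i=1}^n\Pi_i r_i=E_\pi\sum_{i=1}^n\Pi_i\Delta_i+E_\pi\sum_{i=1}^n\Pi_i[u(X_i)-u(X_{i+1})].$$

The last sum equals

$$u(X_1)-\Big[\sum_{i=1}^n(\Pi_{i-1}-\Pi_i)u(X_i)+\Pi_nu(X_{n+1})\Big],$$

and the bracket is a convex combination of values of $u$.

Q.E.D.

**Theorem 2:**

For each constant $g$, the following are equivalent.

(i) Equation (1) has a bounded l.s.a. solution $f$.

(ii) The centered cost $r$ is bounded below, and there is a $K<\infty$ such that $|W_\beta(x)|\le K$ for all $x$ and all discount functions $\beta$.

(iii) Statement (ii) holds with $\beta$ restricted to state discount functions.

Given (i), one may take $K=\operatorname{sp}(f)$. Given (iii), one may take $0\le f\le5K$.

**Proof:**

Assume (i). Then $\Delta=r+Pf-f$ is nonnegative, so $r\ge-\operatorname{sp}(f)$, and $\inf_a\Delta(x,a)=0$ for every $x$. Since $r+Pf$ is l.s.a., there is for each $\varepsilon>0$ a nonrandomized Markov policy with $\Delta_i\le\varepsilon2^{-i}$ for all $i$. Lemma 2 gives $|W_\beta|\le\operatorname{sp}(f)$. This proves (ii), which contains (iii).

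Assume (iii). For a constant $\gamma\in(0,1)$, we may apply (2) to $r$ plus a constant. This shows that $W_\gamma$ is l.s.a. and that

$$W_\gamma(x)\le\gamma\{r(x,a)+PW_\gamma(x,a)\}\qquad\text{for all }x,a.$$

Take $\gamma_n\uparrow1$ and put $h=K+\limsup_nW_{\gamma_n}$. Then $h$ is l.s.a., $0\le h\le2K$, and $h\le Th$ by Fatou's lemma. Lemma 1, with $\Psi=T$ and $b=0$, gives a Borel function $u$ such that $0\le u\le2K$ and $u\le Tu$.

Thus $\Delta=r+Pu-u$ is a nonnegative Borel cost. For this cost, Lemma 2 gives $J_\beta\le W_\beta+2K\le3K$ for every state discount function. By Theorem 1, $J\le3K$. The function $f=u+J$ is l.s.a. and lies between $0$ and $5K$. Finally, by (2),

$$Tf=u+\inf_a\{\Delta+PJ\}=u+J=f.$$

Q.E.D.

**Remarks:**

Suppose that $\tau$ is bounded away from $0$ and that $E_\pi\sum_1^n\tau_i$ is always finite. Lemma 2 with $\beta\equiv1$ then gives the conclusion of [13, Theorem 2]: under (i), $g$ is the least value of

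$$\limsup_n\ E_\pi\sum_1^nC_i\Big/E_\pi\sum_1^n\tau_i.$$

It is attained by the Markov policy in the proof, and by any stationary policy which takes minimizing actions in (1).

Theorem 1 also applies to unbounded solutions. Let $u$ be a finite Borel function, integrable for each $P(\cdot\mid x,a)$, with $u\le Tu$, and put $\Delta=r+Pu-u$. Then (1) has a finite l.s.a. solution $f\ge u$ if and only if $J^*$ is everywhere finite. Indeed, if $J^*$ is finite then $u+J$ is a solution. Conversely, $f-u$ is a nonnegative fixed point of $S$, and so dominates $J$ by (3).

We turn to constant discount rates. As in [13], let

$$V_\alpha(x)=\inf_\pi E_\pi\Big[\sum_{i\ge1}e^{-\alpha(\tau_1+\cdots+\tau_i)}C_i\,\Big|\,X_1=x\Big],\qquad f_\alpha=V_\alpha-V_\alpha(0).$$

Any statement about $f_\alpha$ includes the assertion that $V_\alpha$ is finite.

**Condition 1:**

There is a $\delta>0$ such that $\tau\ge\delta$.

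**Condition 2:**

There is an $M\in[0,\infty)$ such that $C\ge-M\tau$.

The first condition follows from Condition 1 of [13]. Ross states only the upper bound $C\le M\tau$, but uses the boundedness of $\alpha V_\alpha(0)$, so we read his hypothesis as two-sided. We shall not need the upper bound.

Under these conditions $V_\alpha+M/\alpha=J_\beta$, where $\beta=e^{-\alpha\tau}$ and $\Delta=C+M(e^{\alpha\tau}-1)/\alpha\ge0$. Hence $V_\alpha$ is l.s.a., $V_\alpha\ge-M/\alpha$, and

$$V_\alpha=\inf_a e^{-\alpha\tau}\{C+PV_\alpha\}. \tag{7}$$

If $A$ is finite, then $J_\beta$ is the increasing limit of its finite horizon values, and so $V_\alpha$ is Borel.

Call a finite function *integrable* if it is integrable for every $P(\cdot\mid x,a)$. Let $L\le U$ be integrable Borel functions, which will serve as bounds for $f_\alpha$.

**Condition 3:**

For each $x$, the function $\tau(x,\cdot)$ is bounded, and one of the following holds.

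(a) The measures $m_a(B)=\int_B(U-L)\,dP(\cdot\mid x,a)$ satisfy $\sup_am_a(\mathcal X)<\infty$, and $\sup_am_a(B_k)\to0$ whenever Borel sets $B_k$ decrease to $\emptyset$.

(b) $L$ is constant, each set $\{a:C(x,a)\le t\}$ is compact, $\tau(x,\cdot)$ is continuous, and $P(B\mid x,\cdot)$ is continuous for each Borel set $B$.

Condition 3 always holds when $A$ is finite, by (a). The next lemma uses the monotone iteration of positive dynamic programming [2] to turn two inequalities into an equation.

**Lemma 3:**

Let $u$ and $v$ be integrable l.s.a. functions with $u\le Tu$ and $Tv\le v$. Let $d_k\ge0$ be universally measurable functions such that $d_0\ge u-v$ and $d_{k+1}(x)\ge Pd_k(x,a)$ for all $x,a$. If $d_\infty=\liminf_kd_k$ is everywhere finite, then (1) has an l.s.a. solution $f$ with $u-d_\infty\le f\le v$.

**Proof:**

The l.s.a. functions $T^kv$ decrease to a limit $f\le v$. By induction $T^kv\ge u-d_k$, and so $f\ge u-d_\infty$. By monotone convergence,

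$$Tf=\inf_a\inf_k\{r+PT^kv\}=\inf_kT^{k+1}v=f.$$

Q.E.D.

Put $Qd(x)=\sup_aPd(x,a)$. If $d\ge0$ is Borel, then each $-Q^kd$ is l.s.a., so $Q^kd$ is universally measurable.

**Theorem 3:**

Assume Conditions 1, 2 and 3. Suppose that $L\le f_{\alpha_n}\le U$ for some sequence $\alpha_n\to0$, and put $\underline f=\liminf_nf_{\alpha_n}$ and $\overline f=\limsup_nf_{\alpha_n}$.

(i) If there is a Borel function $d\ge\overline f-\underline f$ such that

$$d_\infty(x):=\liminf_kQ^kd(x)<\infty\qquad\text{for all }x, \tag{8}$$

then, for some $g$, equation (1) has an l.s.a. solution with $\underline f-d_\infty\le f\le\overline f$. If $A$ is finite, this solution is Borel.

(ii) If $L$ and $U$ are constants, then (8) holds with $d=U-L$, and $f$ is bounded.

(iii) If $L$ and $U$ are constants and $L\le f_\alpha\le U$ for all small $\alpha$, then $\lim_{\alpha\to0}\alpha V_\alpha(x)=g$ for every $x$.

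**Proof:**

By (7), for any fixed action $a$,

$$(e^{\alpha_n\tau(0,a)}-1)V_{\alpha_n}(0)\le C(0,a)+PU(0,a).$$

Thus $\alpha_nV_{\alpha_n}(0)$ is bounded above, and it is at least $-M$. Passing to a subsequence raises $\underline f$ and lowers $\overline f$, so we may suppose that it converges to some $g$. Then $\alpha_nV_{\alpha_n}(x)\to g$ for every $x$.

For fixed $x$, the factors $e^{-\alpha\tau(x,a)}$ are bounded away from $0$. Hence (7) may be rewritten as

$$f_\alpha(x)=\inf_a\{C(x,a)+Pf_\alpha(x,a)-(e^{\alpha\tau(x,a)}-1)V_\alpha(x)\}.$$

Along $\alpha_n$, the subtracted term tends to $g\tau(x,a)$ uniformly in $a$. Therefore

$$Tf_{\alpha_n}(x)-f_{\alpha_n}(x)\to0\qquad\text{for every }x. \tag{9}$$

Fatou's lemma, with majorant $U$, now gives $\overline f\le T\overline f$.

Next let $v_k=\inf_{n\ge k}f_{\alpha_n}$, so that $v_k\uparrow\underline f$. By (9), $Tv_k\le\underline f$. We show that $Tv_k(x)\uparrow T\underline f(x)$.

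*Case (a).* Given $\varepsilon>0$, the sets $B_k=\{\underline f-v_k>\varepsilon(U-L)\}$ decrease to $\emptyset$, and

$$\sup_aP(\underline f-v_k)(x,a)\le\varepsilon\sup_am_a(\mathcal X)+\sup_am_a(B_k).$$

The $B_k$ are universally measurable. Given any actions $a^1,a^2,\dots$, they have decreasing Borel subsets of the same measure under every $m_{a^j}$. Hence $m_{a^k}(B_k)\to0$. So the last supremum tends to $0$, and the assertion follows.

*Case (b).* The functions $a\mapsto r(x,a)+Pv_k(x,a)$ are lower semicontinuous. Indeed, along a convergent sequence of actions we may replace $v_k$ by a Borel function, bounded below, which equals it almost everywhere for the countably many laws involved. These functions have compact sublevel sets and increase with $k$. Their infima therefore converge to the infimum of their limit.

In either case $T\underline f\le\underline f$. Lemma 3, with $u=\overline f$, $v=\underline f$ and $d_k=Q^kd$, proves (i). For finite $A$, every step preserves Borel measurability. Part (ii) is immediate.

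For (iii), we first note that at most one $g$ admits a bounded solution. If $(g,f)$ and $(g',f')$ were two such pairs with $g'>g$, then (1) would give

$$\sup(f'-f)\le\sup(f'-f)-(g'-g)\delta,$$

which is impossible. By the argument above, every sequence $\alpha_n\to0$ has a subsequence along which $\alpha_nV_{\alpha_n}(x)$ tends to this unique $g$.

Q.E.D.

**Corollary:**

Assume Conditions 1 and 2, and let $A$ be finite and $\tau$ bounded. Then (1) has a bounded Borel solution for some $g$ if and only if the $f_{\alpha_n}$ are uniformly bounded along some sequence $\alpha_n\to0$.

**Proof:**

Sufficiency is contained in Theorem 3. For necessity, note that $\sum_ie^{-\alpha(\tau_1+\cdots+\tau_i)}\tau_i$ is a lower Riemann sum for $\int_0^\infty e^{-\alpha t}dt$, with error at most $\sup\tau$. Theorem 2 with $\beta=e^{-\alpha\tau}$ then gives

$$|V_\alpha-g/\alpha|\le\operatorname{sp}(f)+|g|\sup\tau.$$

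Q.E.D.

**Remarks:**

If $f_{\alpha_n}$ converges pointwise, we may take $d=0$ in Theorem 3, and $f$ is the limit. With the Arzelà–Ascoli theorem, this recovers Ross's Theorem 3. Condition 3 does not cover all the weakly continuous models of [5] and [7].

The use of lower limits to obtain $T\underline f\le\underline f$ is standard [14], and Case (a) follows Yu's idea [16]. Lemma 3 also upgrades her Theorem 3.5 from an inequality to the equation, with no additional hypothesis. There the relative values are bounded by a multiple of a weight $w$ with $Pw\le\lambda w+b$, $\lambda<1$. Her theorem gives $T\underline f\le\underline f$, Fatou's lemma gives $\overline f\le T\overline f$, and we take $d_k$ to be a multiple of $\lambda^kw+b\sum_{j<k}\lambda^j$. Her action constraints and l.s.a. costs do not affect the proof of the lemma.

## 4. TWO EXAMPLES

In both examples $\tau\equiv1$ and $C$ is bounded.

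**Example 1:**

We show that uniform boundedness of $f_\alpha$ does not suffice for general $A$. Let $\mu_a$, $a\in A$, be any Borel probability kernel on a Borel space $Y$ which violates the requirement in Condition 3(a). That is, there are Borel sets $B_n\downarrow\emptyset$ and a $\theta>0$ such that $\sup_a\mu_a(B_n)\ge\theta$ for all $n$.

The state space is the disjoint union of $Y$ and $\{0,1,2,\dots\}$. In state $0$, action $a$ costs $1$ and leads to a point of $Y$ with law $\mu_a$. From $y\in Y$ the process moves to $n(y)=\min\{n\ge1:y\notin B_n\}$. From $n\ge1$ it moves to $n-1$. These last two kinds of transition are free.

Then $V_\alpha(y)=e^{-\alpha(n(y)+1)}V_\alpha(0)$, and (7) gives $V_\alpha(0)\le1+(1-\theta)V_\alpha(0)$. Hence $0\le V_\alpha\le1/\theta$ for all $\alpha$.

On the other hand, a solution of (1) has $f(n)=f(0)-ng$. If it is bounded, then $g=0$ and $f$ is constant. The equation at $0$ then reads $f(0)=1+f(0)$. So no bounded solution exists.

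If $Y=A=\{1,2,\dots\}$ and $\mu_a$ is the point mass at $a$, then the state space is discrete and the $f_\alpha$ are also equicontinuous. This case is a recurrent version of Strauch's example of the failure of value iteration [15].

**Example 2:**

Let $\kappa_n\ge1$ be any sequence tending to infinity. We construct a model with three actions, a locally compact state space, a bounded continuous cost and a weakly continuous kernel, with the following properties.

1. There is a continuous integrable $U$ such that $-3\le f_\alpha\le U$ and $V_\alpha-\inf V_\alpha\le U$ for all $\alpha>0$.
2. $Q^nU(x)=O(\kappa_n)$ for each $x$.
3. For no $g$ does (1) have a finite universally measurable solution.

Thus (8) cannot be relaxed to any unbounded rate of growth. Also, the existence assertions of [9, Theorem 5.5.4] and [7, Theorem 3.2] become false if equicontinuity is deleted. (A constant may be added to make the cost nonnegative.) The obstruction is of the same kind as the classical zero-one argument against a measurable parity function on infinite binary sequences.

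*The model.* Let $A=\mathbb Z_3$, and let $\Omega$ be the compact space of sequences $s=(s_0,s_1,\dots)$ in $\mathbb Z_3$. Write $s^k=(s_k,s_{k+1},\dots)$, and let $s+j$ be obtained by adding $j$ to every coordinate. Put $\chi(0)=2$ and $\chi(\pm1)=-1$.

There are three kinds of states, each state having a level. We first define a jump law $R$, which raises the level by one, and a jump cost $c$.

- An *initial state* $s\in\Omega$ has level $0$. It jumps to $(1,m,s^m)$ with probability $2^{1-m}$, $m\ge2$, and $c=0$.
- A *waiting state* $(k,m,s^m)$, $1\le k<m$, has level $k$. If $k<m-1$, it jumps to $(k+1,m,s^m)$, and $c=0$. If $k=m-1$, action $j$ sends it to $(m,s^m+j)$, and $c=2^m(\chi(s_m+j)+1)$.
- A *running state* $(k,s^k)$, $k\ge2$, has level $k$. It jumps to $(k+1,s^{k+1}+i)$, where $i=0,1,-1$ with probabilities $\frac23,\frac16,\frac16$. Here $c=2^k(\chi(s_{k+1})-\chi(s_k))$.

Let $D_k=12\cdot2^k$. Choose $t_0\ge1$ and $t_{k+1}\ge4^{k+1}t_k$. At a state $x$ of level $k$, put

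$$P=(1-1/t_k)\,\delta_x+R/t_k,\qquad C=(c-D_k)/t_k,\qquad U(x)=15\cdot2^k,$$

where $\delta_x$ is the point mass at $x$. The state space is a countable disjoint union of copies of $\Omega$. The cost is bounded and continuous, $P$ is weakly continuous, and $PU\le2U$. The reference state $0$ is any initial state.

*Proof of 1.* Put $\rho=e^\alpha-1$ and $\gamma_k=1/(1+\rho t_k)$. By (7), $V_\alpha$ is the unique bounded solution of

$$V=\gamma_k\min_a\{c-D_k+RV\}\qquad\text{at level }k.$$

We shall find it in the form $v-G_k$, where

$$v=\gamma_k\min_a\{c+Rv\},\qquad G_k=\gamma_k(D_k+G_{k+1}). \tag{10}$$

For $n\ge k$ let $p_{kn}=\gamma_k\cdots\gamma_{n-1}(1-\gamma_n)$. These numbers sum to $1$ over $n$. A running jump halves the mean of each $\chi(s_n)$. Hence the first equation of (10) is satisfied on the running states by

$$v(k,s^k)=2^k\sum_{n\ge k}p_{kn}(\chi(s_n)-\chi(s_k)),\qquad\text{and}\qquad |v(k,s^k)|\le3\cdot2^k\gamma_k. \tag{11}$$

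On the other states we define $v$ by (10), working backwards. At $(m-1,m,s^m)$, action $j$ gives

$$c+Rv=3\cdot2^m\sum_{n\ge m}p_{mn}\mathbf 1\{s_n+j=0\}. \tag{12}$$

Let $N$ be the least $n\ge m$ with $\rho t_n\ge2^{-n-1}$. For $m\le n<N$ we have $p_{mn}\le\rho t_n<2^{-n-1}$. Also

$$\sum_{n>N+1}p_{mn}\le\gamma_{N+1}\le2^{-N-1}.$$

So the indices other than $N$ and $N+1$ have total weight at most $2^{-m}$. Some $j\in\mathbb Z_3$ makes both $s_N+j$ and $s_{N+1}+j$ nonzero, and hence the minimum of (12) lies in $[0,3]$. It follows that $0\le v\le3$ on all waiting and initial states.

The second equation of (10) is satisfied by $G_k=\rho^{-1}\sum_{n\ge k}p_{kn}D_n/t_n$. Since $D_{n+1}/t_{n+1}\le D_n/(2t_n)$, we have $0\le\rho t_kG_{k+1}\le D_k/2$. Therefore

$$G_k-G_{k+1}=\gamma_k(D_k-\rho t_kG_{k+1})\in[\gamma_kD_k/2,\ D_k].$$

Summing, and using $\gamma_{k-1}\ge\gamma_k$, we obtain

$$3\cdot2^k\gamma_k\le G_0-G_k\le12\cdot2^k,\qquad k\ge1. \tag{13}$$

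For fixed $\alpha$ both $v$ and $G$ are bounded, so $V_\alpha=v-G_k$. The bounds on $v$ and (13) give $0\le V_\alpha+G_0\le U$ everywhere, and $V_\alpha(0)+G_0\le3$. This proves 1.

*Proof of 2.* The level process does not depend on the actions. Starting from level $k\le i$, it passes level $i$ within $n$ steps with probability at most $n/t_i$. Hence

$$Q^nU(x)\le U(x)+15\sum_{i\ge0}2^i\min(1,n/t_i).$$

Choose $N_i\ge1$ such that $\kappa_n\ge2^i$ for $n\ge N_i$, and require also that $t_i\ge4^iN_i$. The terms with $N_i\le n$ then sum to at most $2\kappa_n$, and the others to at most $2$.

*Proof of 3.* Suppose that $f$ is a finite universally measurable solution of (1). At level $k$,

$$f=\min_a\{c-D_k-gt_k+Rf\}.$$

Subtracting a suitable function of the level, we obtain a finite universally measurable $F$ with $F=\min_a\{c+RF\}$.

For $s\in\Omega$ and $k\ge2$, put

$$H_k(s)=F(k,s^k)+2^k\chi(s_k),\qquad \bar H_k(s)=\tfrac13\sum_jH_k(s+j).$$

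The equation on the running states says that $H_k=\frac12H_{k+1}+\frac12\bar H_{k+1}$. Hence $\bar H=\bar H_k$ does not depend on $k$, and neither does

$$y=2^{-k}(H_k-\bar H_k).$$

Thus $y(s)$ is a function of $s^k$ for every $k$. By Kolmogorov's zero-one law, it is almost surely constant under the uniform product measure on $\Omega$. This measure is invariant under $s\mapsto s+j$, and $\sum_jy(s+j)=0$, so the constant is $0$.

Choose $s$ such that $y(s+j)=0$ for all three $j$. The equations on the waiting states give

$$F(1,m,s^m)=2^m+\min_jH_m(s+j)=2^m+\bar H(s).$$

At the initial state $s$ we then have

$$F(s)=\sum_{m\ge2}2^{1-m}\big(2^m+\bar H(s)\big)=\infty,$$

which is a contradiction. This proves 3.
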